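# Predicting the Tree Returned by Bertsekas' Small-Label-First Strategy Is $\mathrm{P}^{\mathrm{NP}}$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Powell showed that the small-label-first strategy for shortest paths can take exponential time, and made it polynomial by reordering the successors of each node. We show that, for nonnegative integer lengths and a given successor order, it is $\mathrm{P}^{\mathrm{NP}}$-complete to decide whether the shortest path tree returned by the strategy contains a given arc. Hence the strategy can be made polynomial without changing its tree if and only if $\mathrm P=\mathrm{NP}$. Counting its scans is #P-hard. Both lower bounds hold on acyclic networks with positive lengths. By contrast, the tree returned by the D'Esopo-Pape algorithm, which is also exponential, can be computed in polynomial time.

**Key words:** Shortest Path Problem; Label Correcting Algorithm; Computational Complexity

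Consider a directed graph $G=(N,A)$ with $n=|N|$ nodes and an origin $0$. Every arc $(v,w)$ has a nonnegative integer length $d(v,w)$, written in binary, and the successors $\Gamma(v)$ of every node are given as an ordered list. A label correcting algorithm keeps a label $d(v)$ and a predecessor $p(v)$ for each node, together with a queue $Q$. Initially $d(0)=0$, all other labels are infinite, and $Q=(0)$. While $Q$ is nonempty, the algorithm performs a *scan*:

(a) Remove the top node $v$ of $Q$.

(b) For each $w\in\Gamma(v)$ in order, if $d(w)>d(v)+d(v,w)$, set $d(w):=d(v)+d(v,w)$ and $p(w):=v$, and insert $w$ into $Q$ unless it is already there.

The final predecessors form a shortest path tree. When shortest paths are not unique, this tree depends on where nodes are inserted. The D'Esopo-Pape algorithm [10] puts a node at the bottom the first time it enters $Q$, and at the top thereafter. Its worst case is exponential [8]. Bertsekas' *Small Label First* (**SLF**) strategy [2] uses the following rule:

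> An entering node goes to the top if $Q$ is empty or if its label is at most that of the current top node. Otherwise it goes to the bottom.

Chen and Powell [4] constructed networks on which **SLF** makes exponentially many scans when successors are listed in nonincreasing order of arc length. They also proved that the opposite order gives an $O(|N|^2|A|)$ algorithm. Another polynomial modification is due to Bertsekas, Guerriero and Musmanno [3]. Both modifications alter the course of the algorithm. This leaves open whether the exponential work could instead be skipped, with the same result at the end.

An exponential example does not settle such a question. The shadow vertex simplex rule is exponential, yet Adler, Papadimitriou and Rubinstein [1] showed that membership of a basis in its path can be tested in polynomial time. For Dantzig's rule, on the other hand, Disser and Skutella [5] proved that it is NP-hard to determine the number of iterations, and Fearnley and Savani [6] proved that it is PSPACE-complete to find the solution returned. We know of no earlier result of this kind for **SLF**. We study the following problem:

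> **SLF-Tree.** Given a network, its successor lists and an arc $(v,w)$, does **SLF** terminate with $p(w)=v$?

Recall that $\mathrm{P}^{\mathrm{NP}}$ is the class of problems decidable in polynomial time with an NP oracle. In Section 1 we give an example showing that **SLF-Tree** is $\mathrm{P}^{\mathrm{NP}}$-hard. In Section 2 we show that it belongs to $\mathrm{P}^{\mathrm{NP}}$, and that the same problem for the D'Esopo-Pape algorithm is polynomial. Section 3 concludes.

## 1 An Example That Evaluates a Boolean Formula

Our network makes **SLF** run through all truth assignments of a formula. Its doubling mechanism is adapted from [4], and the idea of using an exponential example to enumerate candidate solutions comes from [5]. The assignment is stored in the queue itself. A node waiting deep in the queue cannot be inserted again, so it blocks every path through it. A satisfying assignment is recorded by insertions at the bottom.

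Let $\varphi$ be a formula in conjunctive normal form (CNF) with variables $x_1,\dots,x_k$ and clauses $C_1,\dots,C_q$, where $C_j$ has $m_j\ge1$ literals. Put

$$L=2+\max_j m_j,\qquad M=(q+1)L,\qquad R_{k+1}=M+3,\qquad R_i=2R_{i+1}+8\quad(1\le i\le k).$$

Besides the origin, the network $G(\varphi)$ has three kinds of nodes.

- The *counter nodes* of level $i$ are $u_i,a_i,b_i,g_i$, for $1\le i\le k+1$.
- The *test nodes* are a node $z_{j,s}$ for the $s$-th literal of each clause $C_j$, two nodes $y_\sigma,f_\sigma$ for each of the $2k$ literals $\sigma$, and two further nodes $o,e$. We call the nodes $f_\sigma$ *flags*.
- The *terminals* are $t_1,\dots,t_k$.

For $1\le i\le k$ and $c\in\{0,1\}$, let $W_i^c$ consist of the nodes $z_{j,s}$ whose literal is made true by $x_i=c$, together with the node $y_\sigma$ whose literal is made false by $x_i=c$. These $2k$ sets are nonempty and pairwise disjoint. Table 1 lists the arcs.

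| Tail | Heads, with lengths in brackets |
|---|---|
| $0$ | every terminal $[R_1+2]$; $u_1$ $[1]$ |
| $u_i$, $i\le k+1$ | $g_i$ $[R_i]$; $b_i$ $[R_i-1]$; $a_i$ $[1]$ |
| $a_i$, $i\le k$ | every node of $W_i^1$ $[2R_{i+1}+5]$; $u_{i+1}$ $[R_{i+1}+4]$; $b_i$ $[1]$ |
| $b_i$, $i\le k$ | every node of $W_i^0$ $[R_{i+1}+2]$; $u_{i+1}$ $[1]$ |
| $a_{k+1}$ | every $y_\sigma$ $[M]$; $z_{j,1}$ $[jL]$ for $j=q,\dots,1$; $b_{k+1}$ $[1]$ |
| $b_{k+1}$ | every test node $[1]$ |
| $z_{j,s}$ | $z_{j,s+1}$ $[1]$ if $s<m_j$; $o$ $[1]$ if $s=m_j$ |
| $o$ | every flag $[1]$; $e$ $[1]$ |
| $y_\sigma$ | $f_\sigma$ $[1]$ |
| $f_{x_i}$, $f_{\neg x_i}$ | $t_i$ $[1]$ |

Table 1: Arcs of $G(\varphi)$

Successors are examined in nonincreasing order of length, with ties broken arbitrarily. The network is acyclic and has $O(k+\sum_j m_j)$ nodes and arcs. Its lengths are positive and less than $2^k(M+11)$, so it can be constructed in polynomial time.

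For example, let $\varphi=(\neg x_1\vee\neg x_2)$, so that $(R_1,R_2,R_3)=(68,30,11)$. Node $u_3$ is scanned once for each assignment, as shown in Table 2. The run ends with $p(t_1)=f_{x_1}$ and $p(t_2)=f_{\neg x_2}$. These predecessors spell out $(1,0)$, the lexicographically greatest satisfying assignment.

| $(x_1,x_2)$ | $d(u_3)$ | Waiting $y$ and $z$ nodes | Flags sent to the bottom |
|---|---|---|---|
| $(1,1)$ | 52 | $y_{\neg x_1},y_{\neg x_2}$ | none |
| $(1,0)$ | 39 | $y_{\neg x_1},y_{x_2},z_{1,2}$ | $f_{x_1},f_{\neg x_2}$ |
| $(0,1)$ | 20 | $y_{x_1},y_{\neg x_2},z_{1,1}$ | $f_{\neg x_1},f_{x_2}$ |
| $(0,0)$ | 7 | $y_{x_1},y_{x_2},z_{1,1},z_{1,2}$ | none left |

Table 2: The run for $\varphi=(\neg x_1\vee\neg x_2)$

We write queues from top to bottom. Let $1\le i\le k+1$, and let $c=(c_1,\dots,c_{i-1})$ be a partial assignment. The algorithm is *ready for $c$ with label $\lambda$* if, between two scans, $Q=(u_i,S,F)$, $d(u_i)=\lambda$, and the following hold.

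(A) The list $S$ contains all terminals and no counter node of level $i$ or more. Its test nodes are exactly those of $W_1^{c_1}\cup\dots\cup W_{i-1}^{c_{i-1}}$. The list $F$ consists of flags and may be empty.

(B) The first node of $S$, all test nodes, and all counter nodes of level $i$ or more other than $u_i$ have labels greater than $\lambda+R_i$.

**Lemma 1.** *If the algorithm is ready for $c$ with label $\lambda$, then it reaches a queue $(S,F')$ before scanning any node of $S$ or $F$. Moreover:*

*(1) $F'$ is obtained from $F$ by taking the satisfying assignments that extend $c$ in decreasing lexicographic order, and appending for each one, in some order, the flags of its true literals that are not yet in the list.*

*(2) At that moment all test nodes have label $\lambda+3(k+2-i)$, and no flag in $F'$ has been scanned with this label.*

*(3) During this period $e$ is inserted only at the top. It is scanned once for each complete assignment extending $c$ that satisfies $\varphi$, and twice for each one that does not.*

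**Proof:** See the Appendix. □

**Theorem 2.** *Suppose that each of the $2k$ literals is true in some satisfying assignment of $\varphi$. Then **SLF** terminates on $G(\varphi)$ with $p(t_i)=f_{x_i}$ if and only if $x_i=1$ in the lexicographically greatest satisfying assignment.*

**Proof:** Scanning the origin gives the queue $(u_1,T)$, where $T$ lists the terminals. Their labels are $R_1+2$, and $d(u_1)=1$. So the algorithm is ready for the empty assignment with label 1, and by Lemma 1 it reaches a queue $(T,F')$. By part (1) and the hypothesis, $F'$ contains every flag. Its first $k$ entries are the flags of the literals true in the greatest satisfying assignment.

By part (2), all flags now have label $3k+4$, and all earlier scans of flags used larger labels. Since also $R_1+2>3k+5$, every terminal has a label greater than $3k+5$.

Terminals have no successors, so their scans change nothing, and the flags are scanned in the order $F'$. Whichever of $f_{x_i}$ and $f_{\neg x_i}$ comes first sets $d(t_i)=3k+5$ and becomes $p(t_i)$. The other offers the same label and makes no update. □

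We draw three consequences. The second uses the Strong Exponential Time Hypothesis (SETH) [7]. It asserts that for every $\varepsilon>0$ there is an $m$ such that satisfiability of CNF formulas with $k$ variables and at most $m$ literals per clause cannot be decided in time $O(2^{(1-\varepsilon)k})$.

**Theorem 3.** *The following hold even for acyclic networks with positive integer lengths and successors listed in nonincreasing order of length.*

*(1) **SLF-Tree** is $\mathrm{P}^{\mathrm{NP}}$-hard under polynomial-time many-one reductions.*

*(2) Assuming SETH, there is no $\varepsilon>0$ for which **SLF-Tree** can be decided in time $D^{1-\varepsilon}n^{O(1)}$, where $D$ is the largest arc length.*

*(3) Computing the number of scans made by **SLF** is #P-hard under polynomial-time Turing reductions.*

**Proof:** Given a CNF formula $\psi$ in the variables $x_3,\dots,x_k$, form $\varphi$ by adding $\neg x_1\vee\neg x_2$ to every clause. Every assignment with $x_1=0$ or $x_2=0$ satisfies $\varphi$, so Theorem 2 applies. If $\psi$ is satisfiable, the greatest satisfying assignment of $\varphi$ is $(1,1)$ followed by that of $\psi$. Otherwise it begins with $(1,0)$.

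(1) Krentel [9] proved that it is $\mathrm{P}^{\mathrm{NP}}$-complete to decide whether the lexicographically greatest satisfying assignment of a Boolean formula sets the last variable to 1, with unsatisfiable formulas counted as negative instances. Adding the all-zero assignment as a solution makes the formula satisfiable without changing the answer. Convert it to a CNF formula $\psi$ by introducing a variable for each subformula. The new variables are determined by the old ones and are placed after them, so the old variables keep their values in the greatest solution. By Theorem 2, the value in question is given by one arc of the tree returned on $G(\varphi)$.

(2) Fix $m$, and let $\psi$ have at most $m$ literals per clause and no repeated clause. Then $G(\varphi)$ has $n=k^{O(1)}$ and $D\le 2^kk^{O(1)}$. The formula $\psi$ is satisfiable if and only if $p(t_2)=f_{x_2}$. The stated running time would decide this in time $2^{(1-\varepsilon)k}k^{O(1)}$ for every fixed $m$, contrary to SETH.

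(3) Let $\varphi$ now be any CNF formula, with $s$ satisfying assignments. Place $e$ last in $\Gamma(o)$ and in $\Gamma(b_{k+1})$. By Lemma 1(3), $e$ is scanned $2^{k+1}-s$ times before the queue $(T,F')$ is reached. Afterwards only flags and terminals are scanned.

Each scan of $e$ immediately follows its insertion and changes no label. Deleting $e$ from the network therefore removes these scans and leaves the rest of the run unchanged. The scan counts of the two networks thus determine $s$, which is #P-hard to compute [11]. □

The exponent of $D$ in part (2) cannot be improved. Finite labels are integers between $0$ and $(n-1)D$, and a node is rescanned only after its label decreases. Simply running **SLF** therefore takes $O(n|A|D)$ operations.

## 2 A Matching Upper Bound

We now allow any network with nonnegative integer lengths and any successor lists. We show that stretches of the run with no bottom insertion can be skipped, and that bottom insertions are few.

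A *state* consists of the queue, the labels and the predecessors between two scans. Wherever nodes are inserted, every state satisfies

$$d(w)\le d(v)+d(v,w)\quad\text{for all }(v,w)\in A\text{ with }v\notin Q. \tag{1}$$

Indeed, this holds initially, a scan of $v$ establishes it for the arcs leaving $v$, and any later decrease of $d(v)$ puts $v$ in $Q$.

Also, every finite label is the length of a simple path from the origin. It arises from a chain of updates with nondecreasing values, and a node cannot occur twice in that chain because its own labels strictly decrease. Thus every run is finite and every state has polynomial size.

The *stack run* from a state is the run in which every entering node goes to the top. If the queue is $(v,S)$, the *dive* of $v$ is the part of the stack run from the scan of $v$ until the queue first equals $S$. If scanning $v$ produces $(v_1,\dots,v_h,S)$, the dive consists of this scan followed by the dives of $v_1,\dots,v_h$. We regard the first scans of those dives as the children of the scan of $v$.

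The scans of a stack run thus form an ordered forest, traversed in preorder, with one root for each node of the starting queue. Every label assigned in the dive of $v$ is at least $d(v)$, so $v$ does not re-enter during its own dive. The forest therefore has at most $n$ levels, at most $n$ roots, and at most $n$ children per scan.

**Lemma 4.** *The state at the end of a dive can be computed in polynomial time from the state at its start.*

**Proof:** Let the starting queue be $(v,S)$, so that the final queue is $S$. Let $d$ and $d'$ be the starting and final labels. Let $\delta(w)$ be the distance from $v$ to $w$ after all arcs leaving nodes of $S$ are deleted. We claim that

$$d'(w)=\min\{d(w),\ d(v)+\delta(w)\}. \tag{2}$$

No node of $S$ is scanned in the dive, and every scanned node other than $v$ received its label in the dive. By induction, each label assigned to $w$ is $d(v)$ plus the length of a walk from $v$ to $w$ using no deleted arc. This proves "$\ge$". Conversely, the final state satisfies (1) with queue $S$. Summing along a shortest path of undeleted arcs gives $d'(w)\le d(v)+\delta(w)$. Labels never increase, so (2) follows. Hence Dijkstra's algorithm yields all final labels.

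It remains to find the predecessors. If $d'(w)=d(w)$, then $p(w)$ is unchanged. Otherwise exactly one scan in the dive assigns the value $d'(w)$ to $w$, and we must identify the node scanned.

Perform the scan of $v$. If it is not the scan sought, apply (2) to the dives of its children in turn, stopping at the first that ends with $w$ labeled $d'(w)$. Repeat the procedure from the start of that dive. Only queues and labels are needed for this search. It descends at most $n$ levels and applies (2) at most $n$ times per level. □

The *address* of a scan in a stack run is the sequence of positions among siblings along its path from a root, beginning with the position of the root. It consists of at most $n$ integers from $\{1,\dots,n\}$. Scans occur in the lexicographic order of their addresses, with a prefix preceding its extensions.

**Corollary 5.** *Given a state, one can compute in polynomial time the final state of its stack run. One can also decide in polynomial time whether a given sequence is the address of a scan in that run and, if so, compute the state just before that scan.*

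**Proof:** For the final state, apply Lemma 4 to each root in turn. To follow an address, skip the dives of the earlier siblings at each level by Lemma 4, and perform the indicated scan to obtain its children. This takes at most $n^2$ applications of the lemma. □

The next proof uses the division into passes from Theorem 5 of [4], which does not depend on the successor order.

**Lemma 6.** ***SLF** makes at most $n^2$ insertions at the bottom of the queue.*

**Proof:** Divide the run into consecutive passes. A pass that starts with queue $(v_1,\dots,v_h)$ ends with the next scan of $v_h$. A node put at the bottom during a pass stays in the queue until the pass is over. So each pass contains at most $n$ bottom insertions.

A node with the smallest label among $v_1,\dots,v_h$ is scanned during the pass. All labels assigned after the start of the pass are at least its label, so it never re-enters. Hence there are at most $n$ passes. □

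**Theorem 7.** *The tree returned by **SLF** can be computed in polynomial time with an NP oracle, and its number of scans with a #P oracle. In particular, **SLF-Tree** is $\mathrm{P}^{\mathrm{NP}}$-complete.*

**Proof:** Let $X$ be a state of the **SLF** run, initially the starting state. Call a scan of the stack run from $X$ *critical* if **SLF**, performing that scan from the same state, would make a bottom insertion. The two runs from $X$ coincide until the first critical scan.

By Corollary 5, we can test in polynomial time whether a sequence is the address of a critical scan. So the following question is in NP: does the address of some critical scan begin with a given prefix?

Ask this first for the empty prefix. If the answer is no, the rest of the **SLF** run is the stack run, and Corollary 5 gives its final state. Otherwise, repeatedly extend the prefix by the smallest integer for which the answer is yes, until the prefix is itself the address of a critical scan. With $O(n^2)$ queries we have found the first critical scan. Compute the state before it, perform the scan by the **SLF** rule, and take the result as the new $X$.

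Every round except the last contains a bottom insertion. By Lemma 6, we obtain the final state after at most $n^2+1$ rounds.

The scans skipped in a round are those whose addresses precede the first critical address, or all scans of the stack run if none is critical. These addresses have polynomial length and can be recognized in polynomial time. A #P oracle can therefore count them, and it can also answer the NP queries. Adding the critical scans gives the total number of scans.

Completeness follows from Theorem 3(1). □

The proof of the two oracle bounds uses only two properties of **SLF**: nodes enter at the top or the bottom, and a scan can be performed in polynomial time from the current state. These bounds therefore hold for every deterministic insertion rule with those properties. For the D'Esopo-Pape rule, the tree needs no oracle.

**Theorem 8.** *The tree returned by the D'Esopo-Pape algorithm can be computed in polynomial time.*

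**Proof:** Call a node *old* once it has been scanned. An entering node goes to the top if it is old and to the bottom otherwise. So the old nodes in the queue always precede the others.

Every successor of an old node has already been in the queue. Hence scanning an old node inserts only old nodes, all at the top. Whenever the top node is old, the algorithm therefore performs exactly its dive, which we skip by Lemma 4. Otherwise we perform the scan directly. There are at most $n$ direct scans, and at most $n$ dives follow each one. □

## 3 Conclusion

Theorems 3 and 7 put a limit on each of the two results of Chen and Powell. Their polynomial modification can be improved to one that always returns the tree of the unmodified strategy if and only if $\mathrm P=\mathrm{NP}$. Under SETH, even the linear dependence of **SLF** on the largest arc length cannot be reduced to a smaller power while its tree is preserved. These statements concern the choice among equally short paths, since the distances themselves are easy to compute.

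Their exponential example can be strengthened until the strategy solves $\mathrm{P}^{\mathrm{NP}}$-complete problems. It cannot be strengthened to a PSPACE-hardness result for the output, like the one for Dantzig's rule, unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$. The whole difficulty lies in locating the at most $n^2$ occasions on which a node is sent to the bottom of the queue.

## Appendix

**Proof of Lemma 1:** We use downward induction on $i$. Two observations apply at every level.

First, by (A) and (B), scanning $u_i$ gives $g_i,b_i,a_i$ the labels $\lambda+R_i$, $\lambda+R_i-1$, $\lambda+1$, in this order, and puts each at the top. The queue becomes

$$(a_i,b_i,g_i,S,F). \tag{3}$$

Second, suppose that all test nodes have the same label and all terminals are in the queue. Then scanning a test node inserts nothing and can change only the label of a terminal, because its arcs have positive length and lead to test nodes or terminals. We call such a scan *idle*.

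**Base case: $i=k+1$.** Here $c$ is a complete assignment. By (A), $z_{j,s}$ lies in $S$ exactly when its literal is true, and $y_\sigma$ lies in $S$ exactly when $\sigma$ is false. All test nodes start with labels greater than $\lambda+M+3$. We drop the subscript from $a,b,g$ and follow the run from (3) in four steps.

*Step 1: scanning $a$.* The top node $b$ has label $\lambda+M+2$. Each $y_\sigma$ receives the label $\lambda+M+1$. Then each $z_{j,1}$ receives $\lambda+jL+1$, for $j=q,\dots,1$. Those outside $S$ all go to the top. Finally $d(b)$ is lowered to $\lambda+2$. The queue is now

$$(Z,Y,b,g,S,F),$$

where $Z$ lists the nodes $z_{j,1}\notin S$ in increasing order of $j$, and $Y$ lists the $k$ nodes $y_\sigma$ with $\sigma$ true.

*Step 2: testing the clauses.* Suppose $z_{j,1}\in Z$ has reached the top. The node below it belongs to $Z$ or $Y$. Its label is at least $\lambda+(j+1)L+1$, since no arc leads to it from a test node. Every label assigned before that node is scanned will be at most

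$$\lambda+jL+m_j+2\le\lambda+(j+1)L\le\lambda+M,$$

and the nodes inserted by any one scan will have equal labels. So all insertions in this step go to the top.

The algorithm follows the path $z_{j,1},z_{j,2},\dots$, giving $z_{j,s}$ the label $\lambda+jL+s$. It stops at the first node of the path that lies in $S$, since that node is not inserted again. Thus $o$ is offered a label, namely $\lambda+jL+m_j+1$, exactly when $C_j$ is false. These offers increase with $j$, so only the first false clause updates $o$.

When this happens, $o$ is scanned and gives $e$ and every flag the label $\lambda+jL+m_j+2$. Node $e$ and the flags outside $F$ go to the top and are scanned. Their scans insert nothing, because all terminals lie in $S$.

After this step the queue is $(Y,b,g,S,F)$. If $c$ falsifies $\varphi$, every flag has label at most $\lambda+M$, and $e$ has been scanned once. If $c$ satisfies $\varphi$, the labels of the flags are unchanged, and $e$ has not been scanned.

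*Step 3: recording the assignment.* Each $y_\sigma\in Y$ is scanned and offers $f_\sigma$ the label $\lambda+M+2$. If $c$ falsifies $\varphi$, the offer fails. If $c$ satisfies $\varphi$, it succeeds. The top node at that moment is either a member of $Y$, with label $\lambda+M+1$, or $b$, with label $\lambda+2$. Hence $f_\sigma$ goes to the bottom unless it already lies in $F$. The queue becomes $(b,g,S,F')$, with $F'$ as in part (1).

*Step 4: resetting the test nodes.* Every test node has label at least $\lambda+L+1>\lambda+3$. Scanning $b$ lowers all these labels to $\lambda+3$. Since $d(g)=\lambda+M+3$, the test nodes outside the queue, including $e$, all go to the top. Their scans are idle. Then $g$, which has no successors, is scanned, leaving $(S,F')$. The flags in $F'$ have not been scanned since receiving the label $\lambda+3$. This proves parts (2) and (3).

**Inductive step: $i\le k$.** Write $r=R_{i+1}$. In (3), the labels of $a_i,b_i,g_i$ are $\lambda+1$, $\lambda+2r+7$, $\lambda+2r+8$. By (A), no node of $W_i^1\cup W_i^0$ is in the queue.

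*The branch $x_i=1$.* Scanning $a_i$ puts the nodes of $W_i^1$ at the top with label $\lambda+2r+6$. It then puts $u_{i+1}$ at the top with label $\lambda_1=\lambda+r+5$, and finally lowers $d(b_i)$ to $\lambda+2$. The queue is

$$(u_{i+1},W_i^1,b_i,g_i,S,F).$$

Since $\lambda_1+r<\lambda+2r+6<\lambda+R_i$, the algorithm is ready for $(c,1)$ with label $\lambda_1$. By induction it reaches $(W_i^1,b_i,g_i,S,F_1)$, where $F_1$ is given by part (1) and all test nodes have the same label. The scans of the nodes of $W_i^1$ are idle, and leave $(b_i,g_i,S,F_1)$.

Every label assigned since the scan of $a_i$ ended exceeds $\lambda_1$, because lengths are positive. Thus all test nodes and all counter nodes of level greater than $i$ have labels at least $\lambda_1$. The labels of $b_i$ and $g_i$ are still $\lambda+2$ and $\lambda+2r+8$.

*The branch $x_i=0$.* Scanning $b_i$ lowers the labels of the nodes of $W_i^0$ to $\lambda+r+4<\lambda_1$ and puts these nodes at the top. It then puts $u_{i+1}$ at the top with label $\lambda_0=\lambda+3$. The queue is

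$$(u_{i+1},W_i^0,g_i,S,F_1).$$

Since $\lambda_0+r<\lambda+r+4<\lambda_1$, the algorithm is ready for $(c,0)$ with label $\lambda_0$. By induction it reaches $(W_i^0,g_i,S,F')$. All test nodes then have label

$$\lambda_0+3(k+1-i)=\lambda+3(k+2-i),$$

and no flag of $F'$ has been scanned with this label. The idle scans of the nodes of $W_i^0$ and the scan of $g_i$ leave $(S,F')$, so part (2) holds.

The extensions of $(c,1)$ precede those of $(c,0)$ in decreasing lexicographic order, which gives part (1). Node $e$ is inserted and scanned only within the two periods covered by the induction hypothesis, which gives part (3). □
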